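# Bandit Feasibility Testing on the Ball: Tight Rates With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy queries are needed to decide whether $m$ unknown linear constraints can be met by a point of the unit ball of $\mathbb R^d$. A query returns a noisy evaluation of all constraints at one point, and the instance is feasible or infeasible by a margin $\gamma$. Known bounds place the answer between $d/\gamma^2$ and $d^2/\gamma^2$. We determine it up to logarithmic factors for all $d$ and $m$ and all small $\gamma$. With $k=\min(m,d)$, the sample complexity is $(d\sqrt k+k^2)/\gamma^2$, and two batches of queries attain it. With a single batch, even a randomized one, it is $dk/\gamma^2$. Adaptivity can therefore save a factor $d^{1/3}$, and the second batch provides the whole polynomial saving.

## 1 INTRODUCTION

In a linear bandit, a learner chooses points of a known set and observes noisy values of an unknown linear function. Pure exploration asks how many observations it takes to answer a question about that function. The best-known question is where the function is largest. On the unit ball of $\mathbb R^d$, finding an $\varepsilon$-optimal point takes order $d^2/\varepsilon^2$ observations, with or without adaptivity (see Maiti et al., 2026).

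This paper considers vector-valued responses and a yes-or-no question. Playing $x$ returns $Ax$ plus noise, for an unknown $A\in\mathbb R^{m\times d}$. The learner must decide whether some action satisfies $Ax\ge\alpha$ for given thresholds $\alpha$. Algorithms for safe and constrained bandits assume that such an action exists. In a dosing study, for example, one would like to know whether any combination meets all efficacy and toxicity requirements before paying to locate one.

We determine the cost of this decision on the Euclidean ball. Up to logarithms and the factor $1/\gamma^2$, it is

$$d\sqrt m\quad\text{for } m\le d^{2/3},\qquad m^2\quad\text{for } d^{2/3}\le m\le d,\qquad d^2\quad\text{for } m\ge d .$$

**Related work.** Kaufmann et al. (2018) studied the problem with finitely many independent arms and one constraint. Gangrade et al. (2024) introduced the linear version. On any bounded domain, their test uses $\widetilde O((d^2+d\log(m/\delta))/\Gamma^2)$ queries at signal level $\Gamma$, and they prove a minimax lower bound of $\Omega(d/\Gamma^2)$. These bounds differ by a factor $d$, and neither depends polynomially on $m$.

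For $m=1$ the problem amounts to estimating the optimal value, a task studied for contextual bandits by Kong et al. (2020). On the ball this value is a Euclidean norm, which Maiti et al. (2026) estimate with $O(d\log(1/\delta)/\varepsilon^2)$ queries along random sign vectors. They use this to obtain a polynomial adaptivity gap for best arm identification on a union of balls.

The recent paper [OVE] treats $m=1$ on other action sets. It proves adaptive lower bounds for the hypercube using the moment-matching priors of Cai and Low (2011), a technique that goes back to Lepski et al. (1999). That argument uses the fact that no action of the cube concentrates on one coordinate. On the ball a query can concentrate on any direction, so a different construction is needed.

**Contributions.** We give a two-batch algorithm that uses $\widetilde O((d\sqrt k+k^2)/\gamma^2)$ queries (Theorem 1). We prove that both terms are necessary for every adaptive algorithm (Theorem 2). We also show that the non-adaptive complexity is $\widetilde\Theta(dk/\gamma^2)$ (Theorem 3). All three lower bounds follow from one indistinguishability result for experiments with a nearly Gaussian likelihood (Proposition 2).

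## 2 SETTING

We use the model of Gangrade et al. (2024) with domain $\mathbb B=\{x\in\mathbb R^d:\|x\|\le1\}$. The matrix $A\in\mathbb R^{m\times d}$ is unknown and has rows of norm at most $1$. The vector $\alpha\in\mathbb R^m$ is known. In round $t$ the learner picks $x_t\in\mathbb B$ and sees $Ax_t+\xi_t$. Conditionally on $x_t$ and the past, $\mathbb E\,e^{\langle v,\xi_t\rangle}\le e^{\|v\|^2/2}$ for all $v$. The goal is to find the sign of the signal level

$$\Gamma=\max_{x\in\mathbb B}\ \min_{i\le m}\,(Ax-\alpha)_i .$$

**Notation.** Throughout, $k=\min(m,d)$ and $\ell=\log(2m/\delta)$, where $\delta\in(0,1/2]$ is the error probability. The letters $c,C$ denote positive universal constants that may change between occurrences. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and largest-entry norms. We write $\operatorname{sym}Y=(Y+Y^\top)/2$ and $\|x\|_M^2=x^\top Mx$. A random scalar, vector or matrix $W$ is $\sigma^2$-subgaussian if $\mathbb E\,e^{\langle Y,W\rangle}\le e^{\sigma^2\|Y\|_F^2/2}$ for every fixed $Y$. A *sign matrix* is a $d\times p$ matrix with independent uniform entries in $\{\pm p^{-1/2}\}$.

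### 2.1 Complexity Measures for Feasibility Testing

Let $T_{\rm ad}(d,m,\gamma,\delta)$ be the least $T$ with the following property. For every $\alpha$, some randomized adaptive test makes $T$ queries and returns the sign of $\Gamma$ with probability at least $1-\delta$ whenever $|\Gamma|\ge\gamma$. Define $T_{\rm na}$ in the same way for tests that choose all their queries, possibly at random, before seeing any response.

Put $G=AA^\top$. By the minimax theorem,

$$\Gamma=\min_{\lambda\ge0,\ \|\lambda\|_1=1}\big(\|\lambda\|_G-\langle\lambda,\alpha\rangle\big).\tag{1}$$

Call $\widetilde G\succeq0$ *$\varepsilon$-accurate* if $\big|\|\lambda\|_{\widetilde G}-\|\lambda\|_G\big|\le\varepsilon$ whenever $\|\lambda\|_1\le1$. Substituting such a matrix in the convex program (1) gives an estimate $\widetilde\Gamma$ within $\varepsilon$ of $\Gamma$, for all $\alpha$ at once.

### 2.2 Least Squares on a Subspace

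All our queries are made through one routine.

> **Algorithm 1: Measure$(S,T)$**
>
> **Input:** $S\in\mathbb R^{d\times p}$ whose columns have a common norm $a>0$, and a budget $T$.
>
> Play each column of $S/a$ exactly $\lceil T/p\rceil$ times.
>
> **Return** the $m\times p$ matrix of average responses, multiplied by $a$.

The routine makes at most $T+p$ queries. By iterated conditioning, its output is

$$AS+W,\quad\text{where $W$ is $(\|S\|_F^2/T)$-subgaussian given everything before the call.}\tag{2}$$

If the columns of $S$ are orthonormal, this is least squares under a G-optimal design on their span. The variance $p/T$ then depends only on the dimension of that span. Such an estimator, restricted to a data-dependent subspace, is used by Yang and Tan (2022) for one output and by Kone et al. (2025) for several.

## 3 ALGORITHMS FOR FEASIBILITY TESTING

### 3.1 Gram Matrix Estimation

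Our estimates of $G$ have two kinds of error. One is small relative to $G$, and the other is small entrywise. Fix $\varepsilon\in(0,1]$, let $\bar\varepsilon=\varepsilon/3$, and let $\Theta$ be the set of powers of two in $[\bar\varepsilon/2,1]$.

**Definition 1.** A matrix $\widehat G$ is *$\theta$-close* to $G$ if there are symmetric matrices $D_+,D_-$ such that
$$\pm(\operatorname{sym}\widehat G-G)\preceq\theta G+D_\pm,\qquad\|D_\pm\|_{\max}\le\bar\varepsilon^2/\theta .$$

Given $(\widehat G_\theta)_{\theta\in\Theta}$, the procedure **Fit** returns any $\widetilde G\succeq0$ with diagonal entries at most $1$ such that each $\widehat G_\theta$ is $\theta$-close to $\widetilde G$. It returns $0$ if there is none. This is a semidefinite feasibility problem in $O(m^2\log(2/\varepsilon))$ variables.

**Lemma 1.** *If $\widehat G_\theta$ is $\theta$-close to $G$ for all $\theta\in\Theta$, the output of Fit is $\varepsilon$-accurate.*

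### 3.2 Two-batch algorithm

The first batch gives a noisy copy of $A$ and a small sketch of it. The second batch measures $A$ on the row space of the noisy copy.

> **Algorithm 2: Two-batch estimation**
>
> Set $T=\lceil C(d\sqrt{k\ell}+k^2+d\ell)/\varepsilon^2\rceil$. If $m>d$, return $\widehat A\widehat A^\top$ with $\widehat A=\text{Measure}(I_d,T)$. Otherwise:
>
> 1. *First batch.* Draw a sign matrix $S$ with $p=\lceil C(m+\ell)\rceil$ columns. Let $V=\text{Measure}(S,T)$ and $\widehat A=\text{Measure}(I_d,T)$.
> 2. *Second batch.* Take $Q\in\mathbb R^{d\times m}$ with orthonormal columns whose span contains the rows of $\widehat A$. Let $\widetilde A=\text{Measure}(Q,T)\,Q^\top$.
> 3. Let $o_1,\dots,o_m$ be an orthonormal eigenbasis of $VV^\top$, ordered by nondecreasing eigenvalue. Define
> $$\mathcal T(Y)=\sum_{a,b}K_{ab}\,(o_a^\top Yo_b)\,o_ao_b^\top,$$
> where $K_{ab}$ is $2$ if $a<b$, $1$ if $a=b$ and $0$ if $a>b$.
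> 4. Return the output of Fit with $\widehat G_\theta=\mathcal T(\widetilde A\widehat A^\top)$ for every $\theta$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-accurate matrix. It makes at most $6T$ queries. In particular, for $\gamma\le1$,*
$$T_{\rm ad}(d,m,\gamma,\delta)\le C\,\frac{d\sqrt{k\ell}+k^2+d\ell}{\gamma^2}.$$

Further adaptivity can improve this only by logarithmic factors.

**Theorem 2.** *For all $d,m\ge1$, $\delta\le1/5$ and $\gamma\le c/(\sqrt k\log^3(2k))$,*
$$T_{\rm ad}(d,m,\gamma,\delta)\ge c\,\frac{d\sqrt k+k^2}{\gamma^2\log^9(2k)}.$$
*This holds with standard Gaussian noise.*

**Remark 1.** The map $\lambda\mapsto\|\lambda\|_G$ is the support function of $A\mathbb B$. So Algorithm 2 learns the whole set of achievable mean vectors to Hausdorff distance $\varepsilon$ in $\ell_\infty$. For $m\ll d$, this costs less than finding one near-optimal action for one objective.

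**Unknown signal level.** Run Algorithm 2 with $(\varepsilon_j,\delta_j)=(2^{-j},8^{-j}\delta)$ for $j=1,2,\dots$, and return the sign of $\widetilde\Gamma$ once $|\widetilde\Gamma|>\varepsilon_j$. The error probability is at most $\sum_j\delta_j\le\delta$.

Suppose $0<|\Gamma|\le1$, and let $j_0$ be the first index with $2\varepsilon_{j_0}<|\Gamma|$. Round $j_0+i$ is reached with probability at most $8^{-i}$ and costs $O(4^i(1+i))$ times as much as round $j_0$. The expected cost therefore obeys the bound of Theorem 1 with $\gamma=|\Gamma|$ and $\ell=\log(2m/(\delta|\Gamma|))$.

Conversely, a sequential test with error $1/10$ can be cut off at ten times its worst-case expected cost, and then has error at most $1/5$. So Theorem 2 also applies to expected stopping times.

### 3.3 One-batch algorithm

Without adaptivity, we use a separate sketch for each $\theta\in\Theta$ (Appendix D). This costs more, and the extra cost is unavoidable.

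**Theorem 3.** *For $\gamma\le1$,*
$$T_{\rm na}(d,m,\gamma,\delta)\le C\,\frac{d\,(k+\log(2md/\delta))\log(2d)}{\gamma^2}.$$
*Under the conditions of Theorem 2,*
$$T_{\rm na}(d,m,\gamma,\delta)\ge c\,\frac{dk}{\gamma^2\log^9(2k)}.$$

Up to logarithms, adaptivity thus saves a factor $\min(\sqrt k,d/k)$. At $m=d^{2/3}$ the two rates are $d^{4/3}/\gamma^2$ and $d^{5/3}/\gamma^2$.

*Table 1: Sample complexity, omitting $1/\gamma^2$ and logarithmic factors.*

| Source | Scope | Upper bound | Lower bound |
|---|---|---|---|
| Gangrade et al. (2024) | bounded domains, any $m$ | $d^2$ | $d$ |
| Maiti et al. (2026) | ball, $m=1$ | $d$ | |
| Theorems 1 and 2 | ball, any $m$ | $d\sqrt k+k^2$ | $d\sqrt k+k^2$ |
| Theorem 3 | ball, any $m$, one batch | $dk$ | $dk$ |

## 4 ANALYSIS

**Upper bound.** Write $\widehat A=A+W$ and $\sigma^2=d/T$. One error term of $\widetilde A\widehat A^\top$ is $AW^\top$. In an eigenbasis of $G$, its $(a,b)$ entry has size $\sigma$ times the $a$-th singular value of $A$. Since $G$ is symmetric, each off-diagonal entry has two estimates, and $\mathcal T$ keeps the less noisy one. Splitting the spectrum of $G$ at a level $\tau$ then leaves an error of about $\sigma\sqrt\tau+\sigma\sqrt{m/\tau}\,\|\lambda\|_G^2$ in $\|\lambda\|_G^2$. The best $\tau$ gives $\sigma m^{1/4}\|\lambda\|_G$, which explains the rate $d\sqrt m$. The eigenbasis of the sketch is good enough for this argument.

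**Proposition 1.** *Let $m\le d$. With probability at least $1-\delta$, the matrix $\mathcal T(\widetilde A\widehat A^\top)$ is $\theta$-close to $G$ for all $\theta\in(0,1]$.*

**Lower bounds.** We build two priors on a vector $\beta\in\mathbb R^n$ that a small linear program separates but linear measurements do not. The coordinates of $\beta$ are centered Gaussians, and the priors differ only in the Hadamard transform of their variances. Hiding structure behind a Hadamard transform is familiar from the Forrelation problem (Aaronson, 2010).

Let $k$ exceed a large constant $k_0$, and put $L=\log k$. By Fact 4 in Appendix B, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $4L$ and which satisfy $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge g:=c/L$. Set

$$\eta=\frac1{16\sqrt L},\qquad\rho=\frac{\eta g}{500},\qquad q=\lceil\rho^{-4}\rceil .$$

Let $N$ be the largest power of two with $n:=Nq\le k/20$, and let $s^\star=N/\rho^2$. Then $n\asymp k$ and $s^\star\asymp k/L^3$.

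Let $H\in\mathbb R^{N\times(N-1)}$ be a normalized Hadamard matrix with its constant column removed. Its entries are $\pm N^{-1/2}$, and its columns are orthonormal and sum to zero. For $\zeta\in\mathbb R^{N-1}$, let $E(\zeta)$ be the $n\times n$ diagonal matrix with entries $\rho(H\zeta)_{\lceil i/q\rceil}$. Call a diagonal matrix $E$ *admissible* if $\operatorname{tr}E=0$ and $\|E\|\le1/2$.

For $\iota\in\{0,1\}$, the prior $\Pi_\iota$ draws $\zeta\sim\nu_\iota^{\otimes(N-1)}$ and then $\beta\sim\mathcal N(0,I+E(\zeta))$. If $E(\zeta)$ is not admissible, it is replaced by $0$.

**Proposition 2.** *There is a universal $c_1>0$ for which the following holds. Let $(p_\beta)_{\beta\in\mathbb R^n}$ be probability densities of an observation $\omega$, and let*
$$\tilde p_\beta(\omega)=\varphi(\omega)\exp\big(\langle b(\omega),\beta\rangle-\tfrac12\beta^\top J(\omega)\beta\big),\qquad\varphi\ge0,\quad J\succeq0 .$$
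*Suppose that for every admissible $E$, with $\beta\sim\mathcal N(0,I+E)$ and $\omega\sim p_\beta$,*

$$\text{(a) }\ \mathbb E\|\tilde p_\beta-p_\beta\|_1\le\tfrac1{100},\qquad\text{(b) }\ \mathbb E\|\tilde p_\beta\|_1^2\le4,\qquad\text{(c) }\ \mathbb E\operatorname{tr}J\le c_1s^\star.$$

*Then the laws of $\omega$ under $\Pi_0$ and $\Pi_1$ are within $1/4$ in total variation.*

We plant $\beta$ in an $n$-dimensional subspace of $\mathbb R^d$. Ignoring logarithms, $T$ queries give the following bounds.

- If the subspace is known, then $\operatorname{tr}J\lesssim T\gamma^2/n$.
- If it is random and the queries are non-adaptive, then $\mathbb E\operatorname{tr}J\lesssim s$, where $s\approx T\gamma^2/d$.
- If it is random and the queries are adaptive, they can be aimed at the subspace, but still $\mathbb E\operatorname{tr}J\lesssim s+s^2$.

Comparing each bound with $s^\star$ gives the rates $k^2$, $dk$ and $d\sqrt k$.

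## 5 CONCLUSION AND FINAL REMARKS

On the ball, the cost of testing feasibility grows polynomially with the number of constraints until $m$ reaches $d$. Two batches attain the optimal rate. One batch does not when $m$ is polynomially far from both $1$ and $d$.

Our bounds match only up to logarithmic factors, which we have not optimized. The lower bounds also require $\gamma$ to be below roughly $1/\sqrt k$. The exact rate at larger margins remains open.

## A OUTLINE

Appendix B collects standard facts and proves two short lemmas. Appendix C proves Proposition 1, and Appendix D derives the upper bounds. Appendix E proves Proposition 2, and Appendix F derives the lower bounds. In the last two appendices, $o(1)$ tends to zero as $k\to\infty$, uniformly in everything else.

## B PRELIMINARY RESULTS

**Fact 1** (the net argument of Vershynin, 2018, Section 4.4). Let $Y\in\mathbb R^{a\times b}$ be random, with $u^\top Yv$ being $\sigma^2$-subgaussian for all unit vectors $u,v$. Then $\|Y\|\le C\sigma\sqrt{a+b+t}$ with probability at least $1-e^{-t}$.

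**Fact 2** (subspace embedding; Sarlós, 2006; Vershynin, 2018, Theorem 4.6.1). Let $\theta\le1$, and let $S$ be a sign matrix with $p\ge C(m+t)/\theta^2$ columns. Then $\pm(ASS^\top A^\top-G)\preceq\frac\theta2G$ with probability at least $1-e^{-t}$.

**Fact 3** (Davidson and Szarek, 2001). For $n\le d'$, the singular values of an $n\times d'$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt{d'}$ with probability at least $1-2e^{-t^2/2}$.

**Fact 4** (Cai and Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|t|$). For every even $r\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $r$ and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/r$.

**Proof of Lemma 1.** The program is feasible because $G$ is a solution. Fix $\|\lambda\|_1\le1$, and put $F=\|\lambda\|_G$, $\widetilde F=\|\lambda\|_{\widetilde G}$ and $a=F+\widetilde F\le2$. If $a\le2\bar\varepsilon$, there is nothing to prove. Otherwise choose $\theta\in\Theta$ with $\bar\varepsilon\le\theta a\le2\bar\varepsilon$. Since $|\lambda^\top D\lambda|\le\|D\|_{\max}$, comparing both squares with $\lambda^\top\widehat G_\theta\lambda$ gives $|F^2-\widetilde F^2|\le\theta a^2+2\bar\varepsilon^2/\theta$. Hence $|F-\widetilde F|\le\theta a+2\bar\varepsilon^2/(\theta a)\le3\bar\varepsilon$. ∎

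**Lemma 2.** *Let $Y\in\mathbb R^{m\times m}$ be random, with $e_i^\top Y\lambda$ being $\sigma^2\|\lambda\|_G^2$-subgaussian for all $i$ and $\lambda$. With probability at least $1-me^{-t}$, there is $D\succeq0$ with $\|D\|_{\max}\le C\sigma^2(m+t)$ such that $\pm\operatorname{sym}Y\preceq\frac\theta4G+D/\theta$ for all $\theta>0$.*

*Proof.* Almost surely $Y$ vanishes on $\ker G$, so $Y=RG^{1/2}$ with $R=Y(G^{1/2})^\dagger$. Each row of $R$ is $\sigma^2$-subgaussian. By Fact 1, all rows have norm at most $C\sigma\sqrt{m+t}$ with the stated probability. Take $D=RR^\top$ and use
$$|\lambda^\top Y\lambda|\le\|R^\top\lambda\|\,\|\lambda\|_G\le\tfrac\theta4\|\lambda\|_G^2+\|R^\top\lambda\|^2/\theta .\qquad∎$$

## C PROOF OF PROPOSITION 1

Let $\sigma^2=d/T$. By (2), the three calls return $V=AS+W_0$, $\widehat A=A+W$ and $AQ+Z$. Given the past, $W_0$ and $W$ are $\sigma^2$-subgaussian, and $Z$ is $(m/T)$-subgaussian. We use fewer than ten events below, and choose constants so that each fails with probability at most $\delta/10$.

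We have $QQ^\top\widehat A^\top=\widehat A^\top$. Also $\operatorname{sym}\mathcal T(G)=G$, because $K_{ab}+K_{ba}=2$. Therefore

$$\operatorname{sym}\mathcal T(\widetilde A\widehat A^\top)-G=\operatorname{sym}(\Phi+\Psi),\qquad\Phi=\mathcal T(AW^\top),\quad\Psi=\mathcal T(ZQ^\top\widehat A^\top).$$

Write $\lambda_a=\langle o_a,\lambda\rangle$. Let $P_\tau$ be the spectral projector of $G$ onto the eigenvalues at most $\tau$, and let $P_\tau^\perp=I-P_\tau$.

### C.1 The sketch

By Facts 1 and 2, we may assume that $\frac12G\preceq ASS^\top A^\top\preceq\frac32G$ and $\|W_0\|^2\le\tau_0:=C\sigma^2(m+\ell)$. The matrix $M=VV^\top+\tau_0I$ then satisfies

$$G\preceq4M,\qquad M\preceq3(G+\tau_0I).\tag{3}$$

It has eigenvectors $o_a$ and eigenvalues $\mu_1\le\dots\le\mu_m$.

### C.2 The error of the first batch

Condition on the sketch. For fixed $\lambda,\lambda'$,
$$\lambda^\top\Phi\lambda'=\sum_b\lambda'_b\,o_b^\top WA^\top\Big(\sum_aK_{ab}\lambda_ao_a\Big).$$
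This is linear in $W$. By the orthogonality of the $o_b$ and (3), it is subgaussian with variance proxy at most

$$16\sigma^2\sum_{a\le b}\lambda_a^2\lambda_b'^2\mu_a\le48\sigma^2\min\Big\{\|\lambda\|_{G+\tau_0I}^2\|\lambda'\|^2,\ \|\lambda\|^2\|\lambda'\|_{G+\tau_0I}^2\Big\}.\tag{4}$$

The second bound in the minimum uses $\mu_a\le\mu_b$ for $a\le b$.

There are at most $m$ distinct nonzero projectors $P=P_\tau$. By (4), the entries of $P\Phi$ and $P^\perp\Phi P$ are $48\sigma^2(\|GP\|+\tau_0)$-subgaussian. A union bound gives

$$\|\Phi-P_\tau^\perp\Phi P_\tau^\perp\|_{\max}\le C\sigma\sqrt{\tau\ell}\qquad\text{for all }\tau\ge\tau_0.\tag{5}$$

By (4) and Fact 1, $\|(G+\tau_0I)^{-1/2}\Phi\|\le C\sqrt{\tau_0}$. For $\tau\ge\tau_0$ we also have $\|P_\tau^\perp\lambda\|^2\le\|\lambda\|_G^2/\tau$ and $\|P_\tau^\perp\lambda\|^2_{G+\tau_0I}\le2\|\lambda\|_G^2$. Hence
$$|\lambda^\top P_\tau^\perp\Phi P_\tau^\perp\lambda|\le C\sqrt{\tau_0/\tau}\,\|\lambda\|_G^2\qquad\text{for all }\lambda .$$

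Given $\theta$, take $\tau$ to be a large constant times $\tau_0/\theta^2$. The last bound is then at most $\frac\theta2\|\lambda\|_G^2$, and the bound in (5) is at most $C\sigma^2\sqrt{(m+\ell)\ell}/\theta$.

### C.3 The error of the second batch

Condition on the first batch. By Fact 1, we may assume that $\|W\|^2\le\tau_1:=C\sigma^2(d+\ell)$, where $\tau_1\ge\tau_0$. Then $\widehat A\widehat A^\top\preceq8M+2\tau_1I$, and the right side is diagonal in the basis $(o_b)$. Consequently,
$$\lambda^\top\Psi\lambda'=\sum_a\lambda_a\,o_a^\top ZQ^\top\widehat A^\top\Big(\sum_bK_{ab}\lambda'_bo_b\Big)$$
is $C\frac mT\|\lambda\|^2\|\lambda'\|^2_{G+\tau_1I}$-subgaussian. A union bound gives $\|\Psi P_{\tau_1}\|_{\max}\le C\sqrt{m\tau_1\ell/T}$. Moreover, Lemma 2 applies to $\Psi P_{\tau_1}^\perp$ with variance $Cm/T$ and $t=C\ell$.

### C.4 Conclusion

Adding the four parts gives $\pm\operatorname{sym}(\Phi+\Psi)\preceq\theta G+D_\pm$, where

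$$\theta\|D_\pm\|_{\max}\le C\Big(\sigma^2\sqrt{(m+\ell)\ell}+\sqrt{\frac{m\tau_1\ell}T}+\frac{m(m+\ell)}T\Big)\le C\,\frac{d\sqrt{m\ell}+d\ell+m^2}T .$$

The last step uses $m\le d$. The choice of $T$ makes this at most $\bar\varepsilon^2$. None of the events depends on $\theta$. ∎

## D UPPER BOUNDS ON THE SAMPLE COMPLEXITY

In both proofs, taking $\varepsilon=\gamma/2$ turns an accurate matrix into a correct test.

**Proof of Theorem 1.** There are at most three calls, each of cost at most $2T$. If $m\le d$, combine Proposition 1 with Lemma 1. If $m>d$, Fact 1 shows that, with probability at least $1-\delta$, all rows of $\widehat A-A$ have norm at most $C\sqrt{d(d+\ell)/T}\le\varepsilon$. Then $\|(\widehat A-A)^\top\lambda\|\le\varepsilon$ whenever $\|\lambda\|_1\le1$. ∎

**Proof of the upper bound in Theorem 3.** For $m>d$, Algorithm 2 is already non-adaptive. Let $m\le d$, and put $\ell'=\log(2md/\delta)$, $T=\lceil Cd(m+\ell')/\varepsilon^2\rceil$ and $\sigma^2=d/T$.

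For $\theta\in\Theta$, let $p_\theta=\lceil C(m+\ell')/\theta^2\rceil$. If $p_\theta<d$, use a sign matrix $S$ with $p_\theta$ columns. All other values of $\theta$ share the matrix $S=I_d$. This gives $O(\log2d)$ matrices. Call Measure$(S,T)$ twice for each, and set $\widehat G_\theta=(AS+W)(AS+W')^\top$. Then

$$\operatorname{sym}\widehat G_\theta-G=(ASS^\top A^\top-G)+\operatorname{sym}(WS^\top A^\top)+\operatorname{sym}(W'S^\top A^\top)+\operatorname{sym}(WW'^\top).$$

By Fact 2, the first term lies between $-\frac\theta2G$ and $\frac\theta2G$. On that event, Lemma 2 applies to the next two terms with variance $2\sigma^2$. The rows of $W$ have norm at most $C\sigma\sqrt{p_\theta}$ by Fact 1. Conditioning on $W$ then gives
$$\|WW'^\top\|_{\max}\le C\sigma^2\sqrt{p_\theta\ell'}\le C\sigma^2(m+\ell')/\theta .$$
By a union bound over the matrices $S$, every $\widehat G_\theta$ is $\theta$-close to $G$ with probability at least $1-\delta$. Lemma 1 finishes the proof. ∎

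## E PROOF OF PROPOSITION 2

We use two elementary bounds. If $\zeta$ has independent symmetric coordinates in $[-1,1]$, Hoeffding's inequality gives

$$\mathbb P\big(\eta\|H\zeta\|_\infty>\tfrac14\big)\le2Ne^{-8L}\le2k^{-7}.\tag{6}$$

If $E$ is admissible and $\beta\sim\mathcal N(0,I+E)$, then

$$\mathbb E\|\beta\|^2=n,\qquad\operatorname{Var}\|\beta\|^2\le4.5\,n.\tag{7}$$

Let $\mathbb P_E$ be the law of $\omega$ under this prior, and let $Z_\omega(E)=\mathbb E_\beta\,\tilde p_\beta(\omega)$. Put $B=(I+J)^{-1}J$ and $\mu=(I+J)^{-1}b$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\le\operatorname{tr}J$.

We have $I+J(I+E)=(I+J)(I+BE)$. It follows that $\Sigma_E:=((I+E)^{-1}+J)^{-1}$ satisfies
$$\Sigma_E=(I+E)(I+BE)^{-1}\Sigma_0=\Sigma_0+\Sigma_0E(I+BE)^{-1}\Sigma_0 .$$
Gaussian integration therefore gives

$$Z_\omega(E)=Z_\omega(0)\,\det(I+BE)^{-1/2}\exp\Big(\tfrac12\mu^\top E(I+BE)^{-1}\mu\Big).\tag{8}$$

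### E.1 Probability of the good event

Assume $c_1\le1/100$, and define
$$\mathcal G_1=\{\operatorname{tr}J\le100c_1s^\star\},\qquad\mathcal G=\mathcal G_1\cap\{\|\mu\|^2\le s^\star\}.$$
These sets do not depend on $E$. By (c), $\mathbb P_E(\mathcal G_1^c)\le0.01$.

Reweighting the prior by $\tilde p_\beta(\omega)$ gives a Gaussian law with covariance $\Sigma_E$ and mean $\mu_E=(I+E)(I+BE)^{-1}\mu$. Hence $\|\mu\|\le3\|\mu_E\|$. Also $\Sigma_E\succeq(I+E)-(I+E)J(I+E)$, so $\operatorname{tr}\Sigma_E\ge n-\frac94\operatorname{tr}J$. The second moment of this Gaussian law thus yields

$$\tfrac19\|\mu\|^2Z_\omega(E)\le\mathbb E_\beta\big[(\|\beta\|^2-n)\,\tilde p_\beta(\omega)\big]+\tfrac94\operatorname{tr}(J)\,Z_\omega(E).$$

Integrate over $\mathcal G_1$. By (b), (7) and the Cauchy–Schwarz inequality,
$$\int_{\mathcal G_1}\|\mu\|^2Z_\omega(E)\,d\omega\le9\big(2\sqrt{4.5n}+450c_1s^\star\big)\le s^\star/100$$
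for small $c_1$ and large $k$. Markov's inequality and (a) now give $\mathbb P_E(\mathcal G^c)\le0.03$.

Fix an event $\mathcal A$, and let $f(E)=\int_{\mathcal A\cap\mathcal G}Z_\omega(E)\,d\omega$. For every admissible $E$,

$$0\le f(E)\le2,\qquad|f(E)-\mathbb P_E(\mathcal A)|\le0.04.\tag{9}$$

### E.2 Dependence on one Hadamard coefficient

Let $E$ be admissible with $\|E\|\le1/4$. Let $E_j=E(e_j)$, so that $\|E_j\|^2=1/s^\star$. For complex $|t|\le2$ we have $\|E+tE_j\|\le1/2$. Hence $R=(I+B(E+tE_j))^{-1}$ has norm at most $2$.

By (8), $Z_\omega(E+tE_j)=Z_\omega(0)e^{\psi(t)}$, where $\psi$ extends holomorphically to a neighborhood of this disc and is real on the real axis. Differentiating twice gives

$$\psi''(t)=\tfrac12\operatorname{tr}\big((RBE_j)^2\big)-\mu^\top R^\top E_jRBE_jR\mu .$$

Since $\|B\|_F^2\le\operatorname{tr}B$, on $\mathcal G$ we get $|\psi''|\le8(\operatorname{tr}B+\|\mu\|^2)/s^\star\le16$. As $\psi'(x)$ is real for real $x$, Taylor's formula gives $\operatorname{Re}\psi(x+\mathrm iy)\le\psi(x)+32$ on the disc. The matrix $E+xE_j$ is admissible, so (b) implies
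$$\int_{\mathcal G}|Z_\omega(E+tE_j)|\,d\omega\le2e^{32}\qquad(|t|\le2).$$

Apply Cauchy's coefficient formula on $|t|=2$ for each $\omega$, and integrate over $\mathcal A\cap\mathcal G$. This shows that

$$f(E+tE_j)=\sum_{r\ge0}a_rt^r\ \text{ on }[-1,1],\qquad|a_r|\le2e^{32}\,2^{-r}.\tag{10}$$

### E.3 Conclusion

We use Lindeberg's replacement method, changing the law of $\zeta_j$ from $\nu_0$ to $\nu_1$ one index at a time. By (6) and $\rho\le\eta$, the other coordinates produce a matrix with $\|E\|\le1/4$, except with probability $2k^{-7}$. In that case (10) applies, and its terms of degree at most $4L$ have the same mean under both laws.

Each replacement therefore changes the mean of $f$ by at most $C2^{-4L}+4k^{-7}\le Ck^{-2}$. There are fewer than $k$ replacements. By (9), the probabilities of $\mathcal A$ under $\Pi_0$ and $\Pi_1$ differ by at most $0.08+o(1)\le1/4$. ∎

## F LOWER BOUNDS

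The noise is $\mathcal N(0,I_m)$ throughout. Unused rows of $A$ are zero and have $\alpha_i=-1$. Unused columns are zero.

### F.1 Bounded $k$

For $k\le k_0$, it suffices to prove $T\ge cd/\gamma^2$. Use one row $a$ with threshold $\gamma$. Then $\Gamma=-\gamma$ if $a=0$, and $\Gamma=\gamma$ if $\|a\|=2\gamma$.

The divergence of the first transcript law from the second is $\frac12\sum_t\mathbb E_0\langle a,x_t\rangle^2$. Its average over the sphere $\|a\|=2\gamma$ is at most $2\gamma^2T/d$. By Pinsker's inequality, a test with error $1/5$ needs divergence at least $0.72$ for every such $a$. This proves the claim. From now on, $k>k_0$.

### F.2 The linear program

We use two models for a matrix $U\in\mathbb R^{n\times d'}$.

- *Known subspace:* $d'=n$ and $U=\sqrt n\,I$.
- *Hidden subspace:* $d'=d-N\ge19n$, and $U$ is standard Gaussian and independent of $\beta$.

In both models, the singular values of $U$ lie in $[\sqrt{d'}/2,2\sqrt{d'}]$ with probability $1-o(1)$, by Fact 3.

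Let $c_0=\sqrt{2/\pi}$, and let $\bar\nu$ be the average of $\int|t|\,d\nu_0$ and $\int|t|\,d\nu_1$. Put

$$\Delta=\frac{c_0\eta\rho g}{16}\asymp L^{-3},\qquad t_0=c_0+\frac{c_0\eta\rho\bar\nu}2,\qquad\chi=\frac{2\gamma}\Delta .$$

Note that $\Delta\le t_0\le1-\Delta$. For an action $(x,x')\in\mathbb R^{d'}\times\mathbb R^{N-1}$, define
$$u=8\sqrt{n/d'}\,Ux,\qquad v=2\sqrt N\,x',\qquad w=\eta Hv .$$
The instance is specified by its slacks, that is, the entries of $A(x,x')-\alpha$:

$$\chi(1\pm v_j)\quad(j<N),\qquad\chi(1+w_{\lceil i/q\rceil}\pm u_i)\quad(i\le n),\qquad\chi\Big(\frac{\langle\beta,u\rangle}n-t_0\Big).\tag{11}$$

There are at most $4n\le m$ of them. The thresholds $\alpha$ depend on neither $\beta$ nor $U$.

**Lemma 3.** *Under $\Pi_\iota$, with probability at least $0.9$, the rows of $A$ have norm at most $1$, and $\Gamma\ge\gamma$ if $\iota=1$, while $\Gamma\le-\gamma$ if $\iota=0$.*

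*Proof.* With probability $1-o(1)$, the singular value bounds hold, $E(\zeta)$ is admissible and $\|\beta\|\le2\sqrt n$. Every row then has norm at most $32\chi\sqrt n$, which is at most $1$ by the assumption on $\gamma$.

*The value for fixed $v$.* Let $z=\rho H\zeta$, and let $a_j$ be the average of $|\beta_i|$ over the block $\lceil i/q\rceil=j$. Given an admissible $E(\zeta)$, the variable $a_j$ has mean $c_0\sqrt{1+z_j}$ and variance at most $3/(2q)$. Write $a=c_0(\mathbf 1+z/2)+a'$.

We have $|\sqrt{1+z_j}-1-z_j/2|\le z_j^2$ and $\mathbb Ez_j^4\le3\rho^4$. So the expectation of $\|a'\|^2/N$, restricted to the admissible event, is at most $5\rho^4$. Outside a further event of probability $0.05$, we thus have $\|a'\|\le10\rho^2\sqrt N$.

Both $z$ and $w$ are orthogonal to $\mathbf 1$. For every $v\in[-1,1]^{N-1}$, the quantity $\operatorname{val}(v)=\langle a,\mathbf 1+w\rangle/N$ therefore satisfies

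$$\Big|\operatorname{val}(v)-c_0-\frac{c_0\eta\rho}{2}\,\frac{\langle\zeta,v\rangle}N\Big|\le\frac{\|a'\|\,\|\mathbf 1+w\|}N\le20\rho^2\le\Delta .\tag{12}$$

By Hoeffding's inequality, with probability $1-o(1)$, the ratio $\|\zeta\|_1/N$ is at least $\bar\nu+g/4$ under $\Pi_1$ and at most $\bar\nu-g/4$ under $\Pi_0$.

*Feasibility under $\Pi_1$.* Take $v=\operatorname{sign}\zeta$, with $\operatorname{sign}0=0$. By (6), $\|w\|_\infty\le1/4$ with probability $1-o(1)$. Take $u_i=\operatorname{sign}(\beta_i)(1+w_{\lceil i/q\rceil})$. These values are attained by an action with $\|x\|\le5/16$ and $\|x'\|\le1/2$.

At this action, the first two families in (11) are nonnegative, and $\langle\beta,u\rangle/n=\operatorname{val}(v)\ge t_0+\Delta$ by (12). After the action is multiplied by $1-\Delta/2$, every slack is at least $\chi\Delta/2=\gamma$.

*Infeasibility under $\Pi_0$.* Suppose that all slacks of some action exceed $-\gamma$. Dividing the action by $1+\Delta/2$ makes the first two families nonnegative. By (12), the rescaled action has $\langle\beta,u\rangle/n\le\operatorname{val}(v)\le t_0-\Delta$. The last slack of the original action is then at most
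$$\chi\big((1+\Delta/2)(t_0-\Delta)-t_0\big)\le-\gamma,$$
a contradiction. ∎

A test with error at most $1/5$ therefore answers "feasible" with probability at least $0.7$ under $\Pi_1$ and at most $0.3$ under $\Pi_0$. Its transcript laws under the two priors cannot be within $1/4$ in total variation.

### F.3 The observations

Subtract the known terms from each response, and rotate each pair of rows in the second family of (11). What remains is pure noise together with

$$y_t=\kappa Ux_t+\xi_t\in\mathbb R^n,\qquad y_t^0=\kappa_0\langle\bar\beta,Ux_t\rangle+\xi_t^0\in\mathbb R .$$

Here $\|x_t\|\le1$, the noises are independent standard Gaussians, and
$$\bar\beta=\beta/\sqrt n,\qquad\kappa_0=8\chi/\sqrt{d'},\qquad\kappa=\sqrt{2n}\,\kappa_0 .$$

Absorb the pure noise into the learner's random seed. It suffices to bound the total variation distance for each fixed seed. The matrix $X\in\mathbb R^{T\times d'}$ of queries is then a function of the transcript $\omega=(Y,y^0)$, where $Y=\kappa XU^\top+\Xi$. Put

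$$s=\kappa_0^2T\asymp\gamma^2L^6\,T/d'.\tag{13}$$

### F.4 The bound $k^2$

In the known model, $y_t^0=\kappa_0\langle\beta,x_t\rangle+\xi_t^0$. The transcript density already has the form required of $\tilde p_\beta$, with $J=\kappa_0^2X^\top X$. Conditions (a) and (b) are trivial, and $\operatorname{tr}J\le s$. Proposition 2 forces $s>c_1s^\star$. By (13),
$$T\ge c\,k^2/(\gamma^2L^9).$$

### F.5 The likelihood in the hidden model

Define
$$r=\|\bar\beta\|^2,\qquad\Sigma=(I+\kappa^2X^\top X)^{-1},\qquad\widehat U^\top=\kappa\Sigma X^\top Y,\qquad\Lambda=\kappa_0^2X\Sigma X^\top .$$
Then $\operatorname{tr}\Lambda\le s$.

Given $(\beta,U)$, the density of $\omega$ is a product of Gaussian noise densities. At a fixed $\omega$ the matrix $X$ is fixed, so integrating out $U$ is the same calculation as for a fixed design. For a fixed design, the rows of $U$ given $Y$ are independent, with covariance $\Sigma$ and with means the rows of $\widehat U$. Hence, for adaptive learners too,

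$$p_\beta(\omega)=\varphi_0(\omega)\,\mathcal N\big(y^0;\ \kappa_0X\widehat U^\top\bar\beta,\ I+r\Lambda\big),\tag{14}$$

where $\varphi_0$ does not depend on $\beta$.

Define $\tilde p_\beta$ by replacing $r$ with a constant $r_0$ in (14). It has the form required in Proposition 2, with

$$J=\frac{\kappa_0^2}n\widehat UX^\top(I+r_0\Lambda)^{-1}X\widehat U^\top,\qquad\operatorname{tr}J\le\frac{\kappa_0^2}n\|X\widehat U^\top\|_F^2.\tag{15}$$

Below, $\beta\sim\mathcal N(0,I+E)$ for an admissible $E$. By (7), $\mathbb Er=1$ and $\operatorname{Var}r\le4.5/n$.

### F.6 The non-adaptive bound $dk$

Let $X$ be fixed, take $r_0=1$, and suppose that $s\le c_1s^\star$. Then $\tilde p_\beta$ is a probability density, so (b) holds. Since $\widehat U=\mathbb E[U\mid Y]$, Jensen's inequality and (15) give $\mathbb E\operatorname{tr}J\le s$. This is (c).

For (a), let $\Lambda_i$ be the eigenvalues of $\Lambda$, and put $h_i=(r-1)\Lambda_i/(1+\Lambda_i)$. If $|r-1|\le1/2$, then
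$$\operatorname{KL}(p_\beta\|\tilde p_\beta)=\tfrac12\sum_i\big(h_i-\log(1+h_i)\big)\le\tfrac12\sum_ih_i^2\le\tfrac12(r-1)^2s .$$
The inequalities of Pinsker and Chebyshev give $\mathbb E\|p_\beta-\tilde p_\beta\|_1\le\sqrt{4.5s/n}+36/n=o(1)$.

Proposition 2 now contradicts the correctness of the test. So $s>c_1s^\star$, and (13) gives $T\ge c\,dk/(\gamma^2L^9)$. This completes the proof of Theorem 3. ∎

### F.7 The adaptive bound $d\sqrt k$

Take $r_0=1+100/\sqrt n$, and suppose that $s\le c_2\sqrt{s^\star}$ for a small constant $c_2$. In particular, $s=o(\sqrt n)$. For an adaptive learner $\tilde p_\beta$ need not integrate to one, so we first bound its mass.

**Conditions (a) and (b).** If $I\preceq C_1\preceq C_2$, comparing determinants and quadratic forms gives

$$\mathcal N(y;a,C_1)\le e^{\operatorname{tr}(C_2-C_1)/2}\,\mathcal N(y;a,C_2).\tag{16}$$

Put $\Upsilon=s|r-r_0|/2$. If $r\ge r_0$, then (16) gives $\tilde p_\beta\le e^\Upsilon p_\beta$.

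If $r\le r_0$, it gives $p_\beta\le e^\Upsilon\tilde p_\beta$. In this case, also consider running the same learner with $\kappa_0\sqrt{r_0-r}\,\langle u',x_t\rangle$ added to $y_t^0$, for an independent $u'\sim\mathcal N(0,I_{d'})$. The resulting probability density $p'_\beta$ is (14) with covariance $I+r\Lambda+(r_0-r)\kappa_0^2XX^\top$. This exceeds $I+r_0\Lambda$ by
$$(r_0-r)\kappa_0^2X(I-\Sigma)X^\top\succeq0,$$
whose trace is at most $2\Upsilon$. So $\tilde p_\beta\le e^\Upsilon p'_\beta$.

In both cases $\|\tilde p_\beta\|_1\le e^\Upsilon$. Consequently,

$$\|\tilde p_\beta-p_\beta\|_1=\|\tilde p_\beta\|_1-1+2\int(p_\beta-\tilde p_\beta)_+\le e^\Upsilon-1+2\Upsilon+2\cdot\mathbf 1\{r>r_0\}.$$

The chi-square moment generating function gives $\mathbb E\,e^{\sqrt n|r-r_0|}\le C$. By Jensen's inequality, $\mathbb E\,e^{2\Upsilon}\le C^{s/\sqrt n}=1+o(1)$. By Chebyshev's inequality, $\mathbb P(r>r_0)\le4.5\cdot10^{-4}$. Thus (a) and (b) hold.

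**Condition (c).** Decompose
$$X\widehat U^\top=(\kappa^2X\Sigma X^\top)\,XU^\top+(\kappa X\Sigma)\,X^\top\Xi .$$
The two factors in parentheses have norms at most $1$ and $1/2$. The matrix $X^\top\Xi$ is a sum of martingale differences, so $\mathbb E\|X^\top\Xi\|_F^2\le nT$. Hence

$$\mathbb E\|X\widehat U^\top\|_F^2\le2\sum_{t\le T}\mathbb E\|Ux_t\|^2+\frac{nT}2.\tag{17}$$

It remains to bound how well a query can be aimed at the row space of $U$. Condition on $\beta$, and let $\mathcal F$ be the history before round $t$. Put $V_t=\sum_{t'<t}x_{t'}x_{t'}^\top$ and $\bar\kappa^2=\kappa^2+\kappa_0^2r$. Given $\mathcal F$, the matrix $U$ is Gaussian with some mean $M_t$ and covariance
$$\big(I+(\kappa^2I_n+\kappa_0^2\bar\beta\bar\beta^\top)\otimes V_t\big)^{-1}.$$
This covariance lies between $I_n\otimes(I+\bar\kappa^2V_t)^{-1}$ and $I$. In particular, $\mathbb E[\|Ux_t\|^2\mid\mathcal F]\le n+\|M_t\|^2$.

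For a unit vector $o\in\mathbb R^n$, the conditional covariance of $U^\top o$ is $I-B'$, where $0\preceq B'\preceq I$ and $\operatorname{tr}B'\le\bar\kappa^2T$. The Gaussian formula for quadratic exponential moments gives

$$\mathbb E\big[e^{\|U^\top o\|^2/4}\mid\mathcal F\big]\ge2^{d'/2}\det(I+B')^{-1/2}e^{\|M_t^\top o\|^2/4}\ge2^{d'/2}e^{-\bar\kappa^2T/2}e^{\|M_t^\top o\|^2/4}.$$

The left side has expectation $2^{d'/2}$. So $\mathbb E\,e^{\|M_t^\top o\|^2/4}\le e^{\bar\kappa^2T/2}$. Taking a maximum over a $\frac12$-net of size $5^n$ yields $\mathbb E\|M_t\|^2\le8\bar\kappa^2T+26n$.

Now average over $\beta$. Since $\mathbb E\,\bar\kappa^2T=(2n+1)s\le3ns$, we obtain $\mathbb E\|Ux_t\|^2\le27n+24ns$. Together with (15) and (17), this gives
$$\mathbb E\operatorname{tr}J\le55\,(s+s^2)\le c_1s^\star$$
for small $c_2$. This is (c).

Proposition 2 again contradicts the correctness of the test. So $s>c_2\sqrt{s^\star}$, and (13) gives $T\ge c\,d\sqrt k/(\gamma^2L^{7.5})$. Together with Sections F.1 and F.4, this proves Theorem 2. ∎
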